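\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\PP}}
\newcommand{\tE}{\widetilde{\EE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\bs{X}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bN}{\bs{N}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
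\newcommand{\bt}{\bs{\theta}}
\newcommand{\mm}{\bs{m}}
\newcommand{\me}{\bs{m}_{\varepsilon}}
\newcommand{\hmn}{\widehat{\bs{m}}_n}
\newcommand{\hr}{\widehat{\varrho}_n}
\newcommand{\oV}{\overline{\bs{V}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{center}
{\bfseries\Large Large errors of least squares estimators for 2-type\\[2mm]
critical Galton--Watson processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how likely the conditional least squares estimator of a critical 2-type offspring mean matrix is to be badly wrong. With $n$ observed generations, its spectral radius exceeds $1+\epsilon$ with probability $\exp(-\Theta(n^{1/2}))$, and falls below $1-\epsilon$ with probability $\exp(-\Theta(n^{12/17}))$. For the matrix itself we prove a moderate deviation principle on the whole range between typical and fixed errors. Its rate function is an explicit norm rather than a quadratic form. A weighted estimator is shown to have exponentially small error probabilities.
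\end{abstract}

\section{Introduction}

The spectral radius $\varrho$ of the offspring mean matrix $\mm$ decides whether a branching population with immigration is stable or explosive. In the critical case $\varrho=1$, limit laws for conditional least squares (CLS) estimators were found by Wei and Winnicki \cite{WW} for one type, and by Barczy et al.\ \cite{BIP} and Isp\'any et al.\ \cite{IKP} for two special 2-type models. For recent results on weighted estimators with one type, see Lu \cite{Lu}.

Our starting point is the treatment of the general positively regular 2-type process by K\"ormendi and Pap \cite{KP}. Outside a degenerate case, they prove that the CLS estimator $\hmn$ and its spectral radius $\hr$ converge at the rates $n^{1/2}$ and $n$, respectively, and that the eigenvalues of $\hmn$ are real with probability tending to one. The rate $n^{1/2}$ arises because $\mm$ is learned, in part, from the small fluctuations of the population across its Perron direction.

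We ask what this implies for rare errors. \emph{How likely is a critical population to look clearly supercritical, and how likely is it to look clearly subcritical?} Under exponential moment and non-degeneracy conditions, the answer is
\begin{equation}\label{intro}
-\log\PP(\hr>1+\epsilon)\asymp n^{1/2},\qquad
-\log\PP(\hr<1-\epsilon)\asymp n^{12/17},
\end{equation}
see Theorem \ref{fixed}. Here $\asymp$ means that the ratio of the two sides stays between positive constants for large $n$. For smaller errors we find the exact constant:
\begin{equation}\label{intro2}
-\log\PP\bigl(n^{1/2}\|\hmn-\mm\|>x_n\bigr)\sim\kappa_0x_n
\qquad\text{if } x_n\to\infty,\ x_n=o(n^{1/2}),
\end{equation}
see Theorem \ref{mdp} and Corollary \ref{cor}.

Let us compare this with earlier deviation results. For stable Gaussian autoregressions, least squares estimators have large deviations with speed $n$, see Bercu et al.\ \cite{BGR}; Bercu \cite{B} also treats the unstable and explosive cases. For stable and nearly unstable autoregressions, moderate deviations have quadratic rate functions, see Worms \cite{W} and Pro\"ia \cite{P}. For branching processes with immigration, deviations of estimators of Lotka--Nagaev type are studied in \cite{LZ,Li}. We know of no published deviation result for the estimators of \cite{KP}.

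The decomposition of the process in Section \ref{deco} is taken from \cite{KP}. We also use exponential tilting, Lamperti's time change and Skorokhod reflection, which are classical. The influence of the last observation on large deviations of least squares estimators is already visible in \cite{BGR}. Tails created by a competition between small and large deviations occur in Lifshits and Shi \cite{LS}, and a Gagliardo--Nirenberg constant governs an exponential tail in Bass and Chen \cite{BC}.

Section \ref{prel} describes the model and Section \ref{main} states the results. Section \ref{deco} decomposes the process and the estimator. The proofs are in Sections \ref{pmdp}--\ref{pw}. Appendices \ref{appA}--\ref{appC} contain exponential estimates, lemmas on changes of measure, and an inequality for reflected paths.

\section{Preliminaries on the model}\label{prel}

Let $\bX_0=\bs0$ and
\[
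\bX_k=\sum_{j=1}^{X_{k-1,1}}\bs\xi_{k,j,1}+\sum_{j=1}^{X_{k-1,2}}\bs\xi_{k,j,2}+\bs\varepsilon_k,\qquad k\ge1 .
\]
The offspring vectors $\bs\xi_{k,j,i}$ and immigration vectors $\bs\varepsilon_k$ are independent, take values in $\mathbb Z_+^2$, and have laws not depending on $k,j$. Let $\mm$ be the matrix with columns $\EE\bs\xi_{1,1,i}$, and put $\bs V_{\!i}=\operatorname{Var}\bs\xi_{1,1,i}$, $\me=\EE\bs\varepsilon_1$ and $\cF_k=\sigma(\bX_0,\dots,\bX_k)$.

Throughout, $\me\ne\bs0$, some power of $\mm$ has positive entries, and $\varrho=1$. The other eigenvalue is then some $\lambda\in(-1,1)$. Choose right eigenvectors $\bu_r,\bv_r$ for $1,\lambda$, with the coordinates of $\bu_r$ summing to one. Let $\bu,\bv$ be the dual basis of left eigenvectors. Both $\bu_r$ and $\bu$ have positive coordinates. Put
\begin{gather*}
\oV=u_{r,1}\bs V_{\!1}+u_{r,2}\bs V_{\!2},\qquad
\mu=\ip\bu\me>0,\qquad \nu=\ip\bv\me,\\
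\sigma^2=\ip{\oV\bu}\bu,\qquad s^2=\frac{\ip{\oV\bv}\bv}{1-\lambda^2}.
\end{gather*}
We use the following conditions.
\begin{itemize}
\item[(A)] The norms of the offspring and immigration vectors have a finite exponential moment of some positive order, and $\sigma>0$, $s>0$.
\item[(B)] The matrices $\bs V_{\!1}$ and $\bs V_{\!2}$ are invertible.
\end{itemize}

As in \cite{KP}, the vector $\me$ is known, and the CLS estimator is
\[
\hmn=\sum_{k=1}^n(\bX_k-\me)\bX_{k-1}^\top\,\bA_n^{-1},\qquad
\bA_n=\sum_{k=1}^n\bX_{k-1}\bX_{k-1}^\top .
\]
Its value for singular $\bA_n$ may be chosen arbitrarily. The following part of \cite[Theorem 3.1]{KP} is used only for \eqref{tail}.

\begin{Thm}\label{KPthm}
Under \textup{(A)}, $n^{1/2}(\hmn-\mm)$ converges in distribution to
\[
\mathcal L=\frac{\oV^{1/2}\int_0^1\cY_t\,\mathrm d\widetilde{\mathcal W}_t}{s\int_0^1\cY_t\,\mathrm dt}\,\bv^\top ,
\]
where $\mathrm d\cY_t=\mu\,\mathrm dt+\sigma(\cY_t^+)^{1/2}\mathrm d\mathcal W_t$, $\cY_0=0$, and $\mathcal W,\widetilde{\mathcal W}$ are independent standard Wiener processes of dimensions $1$ and $2$.
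\end{Thm}

Vectors carry the Euclidean norm and matrices the operator norm. The positive constants $c,C$ do not depend on $n$ and may change from line to line. All estimates are for sufficiently large $n$.

\section{Main results}\label{main}

Define
\[
\kappa=\Bigl(\frac{32\mu}{3\sigma^2}\Bigr)^{1/2},\qquad
\kappa_0=\frac{\kappa s}{\|\bv\|\,\|\oV\|^{1/2}},\qquad
\|\bz\|_*=\sup\{\ip\bw\bz:\ip{\oV\bw}\bw\le1\}.
\]
If $\oV$ is invertible, then $\|\bz\|_*=\|\oV^{-1/2}\bz\|$. In general $\|\cdot\|_*$ is a norm on the range of $\oV$ and is infinite elsewhere.

\begin{Thm}\label{mdp}
Suppose \textup{(A)}. Let $x_n\to\infty$ and $x_n=o(n^{1/2})$. Then $n^{1/2}x_n^{-1}(\hmn-\mm)$ satisfies the large deviation principle in $\RR^{2\times2}$ with speed $x_n$ and good rate function
\[
I(\bz\bv^\top)=\kappa s\|\bz\|_*,\quad \bz\in\RR^2,\qquad I=\infty\ \text{ outside }\RR^2\bv^\top .
\]
\end{Thm}

\begin{Cor}\label{cor}
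Under \textup{(A)}, relation \eqref{intro2} holds, and
\begin{gather}
\lim_{x\to\infty}x^{-1}\log\PP(\|\mathcal L\|>x)=-\kappa_0,\label{tail}\\
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\Bigl|\frac{\log\PP(\|\hmn-\mm\|>\epsilon)}{\epsilon n^{1/2}}+\kappa_0\Bigr|=0.\label{small}
\end{gather}
In particular, $\hmn$ and $\hr$ are strongly consistent.
\end{Cor}

Next we turn to fixed errors. Let $\widehat\chi_n$ be the characteristic polynomial of $\hmn$. We identify polynomials with their coefficient vectors.

\begin{Thm}\label{fixed}
Suppose \textup{(A)} and \textup{(B)}.
\begin{itemize}
\item[\textup{(i)}] For every $\epsilon>0$, each of the events
\[
\{\hr>1+\epsilon\},\qquad\{\|\hmn-\mm\|>\epsilon\},\qquad\{\hmn\text{ has non-real eigenvalues}\}
\]
has a probability $p_n$ with $-\log p_n\asymp n^{1/2}$.
\item[\textup{(ii)}] For every $\epsilon\in(0,1)$, we have $-\log\PP(\hr<1-\epsilon)\asymp n^{12/17}$.
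\item[\textup{(iii)}] Let $\chi$ be a monic real quadratic polynomial other than $(z-1)(z-\lambda)$. For all sufficiently small $\epsilon>0$,
\[
-\log\PP(\|\widehat\chi_n-\chi\|<\epsilon)\asymp
\begin{cases}n^{1/2}&\text{if }\chi(1)=0,\\ n^{12/17}&\text{if }\chi(1)\ne0.\end{cases}
\]
\end{itemize}
\end{Thm}

\begin{Rem}
Part (iii) explains the asymmetry in \eqref{intro}. To overestimate $\varrho$, it suffices to move the estimate of the \emph{second} eigenvalue past $1$. To underestimate it, the estimated unit root itself has to move. Theorem \ref{fixed} gives the speeds; we do not identify the constants for fixed $\epsilon$.
\end{Rem}

\begin{Rem}
Each lower bound comes from a long quiet period followed by one outbreak. For Theorem \ref{mdp}, the population stays at level $n/x_n$, and then $\ip\bu{\bX_k}$ climbs along a $\sech^2$ curve to $\frac32\mu n$, whatever the size of the error. For the speed $n^{12/17}$, it stays at level $n^{5/17}$ and climbs to $n^{13/17}$ in the last $n^{1/17}$ generations.
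\end{Rem}

\begin{Rem}
If the four offspring counts are independent Poisson variables with mean $1/2$, then $\mu$ is the mean total number of immigrants per generation and $\kappa_0=(32\mu/3)^{1/2}$.
\end{Rem}

The slow decay is a property of the estimator and not of the model. With weights of the kind used in \cite{WW}, put
\[
\widetilde\mm_n=\sum_{k=1}^n\frac{(\bX_k-\me)\bX_{k-1}^\top}{1+\|\bX_{k-1}\|}\,\bG_n^{-1},\qquad
\bG_n=\sum_{k=1}^n\frac{\bX_{k-1}\bX_{k-1}^\top}{1+\|\bX_{k-1}\|}.
\]

\begin{Pro}\label{weighted}
Under \textup{(A)} and \textup{(B)}, for every $\epsilon>0$ there is $c>0$ such that $\PP(\|\widetilde\mm_n-\mm\|>\epsilon)\le e^{-cn}$ for large $n$.
\end{Pro}

\section{Decomposition of the process and of the estimator}\label{deco}

Put $\bM_k=\bX_k-\mm\bX_{k-1}-\me$, $\eta_k=\ip\bu{\bM_k}$ and $\zeta_k=\ip\bv{\bM_k}$. Write $\bX_k=U_k\bu_r+V_k\bv_r$. Then $c\|\bX_k\|\le U_k\le C\|\bX_k\|$ and
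\begin{equation}\label{rec}
U_k=U_{k-1}+\mu+\eta_k,\qquad V_k=\lambda V_{k-1}+\nu+\zeta_k .
\end{equation}
Let $H_k=1+U_k$, $\Delta U_k=U_k-U_{k-1}$, and
\[
S_k=\sum_{j=1}^kU_{j-1},\quad Q_k=\sum_{j=1}^kU_{j-1}^2,\quad
R_k=\sum_{j=1}^kV_{j-1}^2,\quad P_k=\sum_{j=1}^kU_{j-1}V_{j-1}.
\]
We omit the index of these sums when it is $n$. Unmarked sums run over $1\le k\le n$. Telescoping $U_k^2$ gives
\begin{equation}\label{maxU}
\max_{k\le n}U_k^2\le2\Bigl(Q\sum(\Delta U_k)^2\Bigr)^{1/2}+\sum(\Delta U_k)^2 .
\end{equation}

For $\bt$ in a small ball $\|\bt\|\le\theta_0$, the function
$\Lambda_k(\bt)=\log\EE(e^{\ip\bt{\bM_k}}\mid\cF_{k-1})$
is a combination of three fixed analytic functions with coefficients $X_{k-1,1}$, $X_{k-1,2}$ and $1$. It is non-negative and vanishes at $\bs0$ together with its gradient. Its second and third derivatives are $O(H_{k-1})$, and
\begin{equation}\label{Gamma}
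\bs\Gamma_k:=\nabla^2\Lambda_k(\bs0)=U_{k-1}\oV+O(1+|V_{k-1}|).
\end{equation}
A \emph{tilt} is a predictable sequence $(\bt_k)$ in this ball. It defines a martingale with mean one,
\[
\cE_k=\exp\sum_{j=1}^k\bigl(\ip{\bt_j}{\bM_j}-\Lambda_j(\bt_j)\bigr),
\]
and a law $\mathrm d\tP=\cE_n\,\mathrm d\PP$. Under $\tP$, the vector $\bM_k$ has conditional mean $\nabla\Lambda_k(\bt_k)$ and conditional covariance $O(H_{k-1})$. We write $\|\cdot\|_2$ for the norm of $L^2(\tP)$. By \eqref{rec},
\begin{equation}\label{V2}
\|V_k\|_2\le|\lambda|\,\|V_{k-1}\|_2+C\bigl\|\,\|\bt_k\|H_{k-1}\bigr\|_2+C(\tE H_{k-1})^{1/2}.
\end{equation}

Now put $\pi=P/Q$, $W_k=V_k-\pi U_k$ and $R'=\sum W_{k-1}^2=R-P^2/Q$. Then $\sum U_{k-1}W_{k-1}=0$, and $\bA_n$ is invertible when $Q,R'>0$. With $\bN=\sum V_{k-1}\bM_k$ and $\bN'=\sum U_{k-1}\bM_k$, the normal equations give
\begin{equation}\label{normal}
\hmn-\mm=\frac{\bN'}Q\,\bu^\top+\frac{\bN-\pi\bN'}{R'}\,(\bv-\pi\bu)^\top .
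\end{equation}
In the coordinates $(U,W)$, the matrix $\hmn$ becomes
$\bigl[\begin{smallmatrix}\hat a&\hat b\\ \hat c&\hat d\end{smallmatrix}\bigr]$, where, with $\nu'=\nu-\pi\mu$,
\begin{equation}\label{abcd}
\begin{aligned}
\hat a&=1+\frac{\sum\eta_kU_{k-1}}Q,&\qquad \hat b&=\frac{\sum\eta_kW_{k-1}}{R'},\\
\hat c&=\frac{\sum(W_k-\nu')U_{k-1}}Q,& \hat d&=\frac{\sum(W_k-\nu')W_{k-1}}{R'} .
\end{aligned}
\end{equation}

\begin{Lem}\label{det}
Suppose that $n+S+\sum(\eta_k^2+V_k^2)\le C_0D$ for some $D\le Q$, and that $R'\ge n$. Then, with constants depending only on $C_0$ and the model,
\begin{gather}
|\hat a-1|^2\le C\frac DQ,\qquad
\hat c=\frac{W_nU_{n-1}+O(\sqrt{R'D}+S)}Q,\label{ac}\\
|\hat b\hat c|^2\le C\Bigl(\frac DQ+\frac{D^{5/2}}{Q^{3/2}R'}\Bigr).\label{bc}
\end{gather}
\end{Lem}

\begin{proof}
The Cauchy--Schwarz inequality gives the bound for $\hat a$, as well as $|\hat b|^2\le CD/R'$ and $\pi^2\le CD/Q\le C$. By orthogonality,
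\[
\sum W_kU_{k-1}=W_nU_{n-1}-\sum_{k=1}^{n-1}W_k\Delta U_k ,
\]
which proves \eqref{ac}. By \eqref{maxU}, $\max_{k\le n}U_k\le C(QD)^{1/4}$, and so $|W_n|\le C\sqrt D$. Together with $S\le\sqrt{nQ}\le\sqrt{R'Q}$, this yields \eqref{bc}.
\end{proof}

\section{Proof of Theorem \ref{mdp} and Corollary \ref{cor}}\label{pmdp}

Write $x=x_n$, and put
\[
t_k=\frac{xS_k}{n^2},\qquad T=t_n,\qquad \bZ_n=\frac{\bN}{sn^{3/2}T}.
\]
For fixed $L\ge1$, let $\cG_L$ be the event of Lemma \ref{good} with $y=Lx$, and let $h,D$ be as there. Thus $\PP(\cG_L^c)\le Ce^{-Lx}$, and $T\ge c/L$ on $\cG_L$.

\begin{Lem}\label{aver}
Uniformly on $\cG_L$,
\begin{gather}
R\sim s^2S,\quad \sum U_{k-1}V_{k-1}^2=s^2Q+o(x^{1/2}S^{3/2}),\quad \max_{k\le n}|P_k|=o(\sqrt{QS}),\label{av1}\\
\frac{n^{1/2}}x(\hmn-\mm)=\frac1s\bZ_n\bv^\top+o(1),\qquad \|\bZ_n\|\le CL^{3/4}T^{-1/4}.\label{av2}
\end{gather}
\end{Lem}

\begin{proof}
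By Lemma \ref{good},
\[
\omega:=(yh/S)^{1/2}\le CL^{3/4}T^{-1/4}xn^{-1/2}=o(1),\qquad S/Q\le n/S=o(1).
\]
In particular $D\sim S$. Square the second recursion in \eqref{rec}, multiply by $U_{k-1}^p$ with $p\in\{0,1\}$, and sum. Lemma \ref{good}, \eqref{Gamma} and $\sum(1+|V_{k-1}|+|\zeta_k|)\le C\sqrt{nS}=o(S)$ give
\[
\sum U_{k-1}^p(V_k^2-\lambda^2V_{k-1}^2)=(1-\lambda^2)s^2\sum U_{k-1}^{p+1}+o(h^pS).
\]
Since $V_n^2\le Cyh=o(S)$, the case $p=0$ shows $R\sim s^2S$. For $p=1$ use
\[
\sum U_{k-1}V_k^2=\sum U_{k-1}V_{k-1}^2+U_nV_n^2-\sum V_k^2\Delta U_k .
\]
The last two terms are $o(hS)$ and $O(S^{3/2})$, and $hS=O(x^{1/2}S^{3/2})$. This proves the second relation. Next, \eqref{rec} gives
\[
(1-\lambda)P_k=-U_kV_k+\nu S_k+\sum_{j=1}^kU_{j-1}\zeta_j+\sum_{j=1}^kV_j\Delta U_j .
\]
By \eqref{maxU}, $\max_kU_k^2=o(Q)$, so the first term is $o(\sqrt{QS})$. The others are $O(S+\omega\sqrt{QS})$. This proves \eqref{av1}. Finally, insert
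\[
\|\bN\|\le C\omega S,\qquad\|\bN'\|\le C\omega\sqrt{QS},\qquad\pi=o(\sqrt{S/Q}),\qquad R'\sim s^2S
\]
into \eqref{normal} to obtain \eqref{av2}.
\end{proof}

By exponential equivalence and the contraction principle, it suffices to prove that $\bZ_n$ satisfies the large deviation principle with speed $x$ and rate function $\kappa\|\cdot\|_*$. Both bounds use tilts of the form
\begin{equation}\label{tilt}
\bt_k=\frac xn\,\alpha_k\bu+\frac x{sn^{3/2}}\,\beta_kV_{k-1}\bw ,
\end{equation}
with $\bw$ fixed. Put $\Delta t_k=t_k-t_{k-1}$ and $\rho_k=xU_{k-1}V_{k-1}^2/(s^2n^3)$.

\begin{Lem}\label{expand}
Fix $K>0$. Suppose that the suprema and total variations of $(\alpha_k)$ and $(\beta_k)$ are bounded by a constant. Uniformly on $\cG_L\cap\{T\le K\}$, we have $\max_k\|\bt_k\|=o(1)$ and
\begin{gather}
\frac1x\sum\Lambda_k(\bt_k)=\frac{\sigma^2}2\sum\alpha_k^2\Delta t_k+\frac{\ip{\oV\bw}\bw}2\sum\beta_k^2\rho_k+o(1),\label{e1}\\
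\sum\ip{\bt_k}{\nabla\Lambda_k(\bt_k)}=2\sum\Lambda_k(\bt_k)+o(x),\label{e2}\\
\frac1n\sum_{j=1}^k\ip\bu{\nabla\Lambda_j(\bt_j)}=\sigma^2\sum_{j=1}^k\alpha_j\Delta t_j+o(1),\qquad k\le n,\label{e3}\\
\frac1{sn^{3/2}}\sum V_{k-1}\nabla\Lambda_k(\bt_k)=\sum\beta_k\rho_k\,\oV\bw+o(1).\label{e4}
\end{gather}
\end{Lem}

\begin{proof}
On this event $S,R=O(n^2/x)$, $h=O(n)$ and $Q=O(n^3/x)$. Hence
\[
\max_k\|\bt_k\|=O(\sqrt{x/n}),\qquad \sum\|\bt_k\|^2H_{k-1}=O(x).
\]
Therefore we may replace $\Lambda_k$ by its quadratic Taylor polynomial. In \eqref{e4} the resulting error in the sum is $O(x\sqrt R)=o(n^{3/2})$.

Using $\sum|V_{k-1}|\le\sqrt{nR}$ and $\sum|V_{k-1}|^3\le R^{3/2}$, we see that the sums of $1+|V_{k-1}|$ with weights $\|\bt_k\|^2$, $\|\bt_k\|$ and $\|\bt_k\||V_{k-1}|$ are $o(x)$, $o(n)$ and $o(n^{3/2})$, respectively. So \eqref{Gamma} lets us replace $\bs\Gamma_k$ by $U_{k-1}\oV$. The remaining unwanted terms are sums of $U_{k-1}V_{k-1}$ with coefficients of bounded variation. They are negligible by summation by parts, since $\max_k|P_k|=o(n^{5/2}/x)$.
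\end{proof}

\noindent\textbf{The upper bound.}
We show that, for $r>0$ and $\ip{\oV\bw}\bw\le1$,
\begin{equation}\label{half}
\limsup_{n\to\infty}x^{-1}\log\PP(\ip\bw{\bZ_n}\ge r)\le-\kappa r .
\end{equation}
This suffices. Indeed, $\bZ_n$ is bounded on $\cG_L$, and a compact set on which $\|\cdot\|_*>r$ is covered by finitely many such half-planes.

On $E=\cG_L\cap\{\ip\bw{\bZ_n}\ge r\}$ we have $c/L\le T\le K$ for some $K$, by \eqref{av2}. Also $\max_k\Delta t_k=O(x/n)$. Fix $\delta\in(0,1)$ and let $J=\lfloor K/\delta\rfloor+1$. For $j\le J$ put
\[
I_j=\{k\le n:(j-1)\delta\le t_k<j\delta\},\qquad d_j=\frac1n\sum_{k\in I_j}\eta_k .
\]
Membership in $I_j$ is predictable, and $\sum_{k\in I_j}H_{k-1}\le2\delta n^2/x$ on $E$. By \eqref{bern}, after removing from $E$ an event of probability at most $4Je^{-Lx}$, all partial sums of $\eta_k/n$ within each $I_j$ are $O(\sqrt\delta)$. Here and below the implied constants may depend on $L,K$, but not on $\delta$.

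Let $f$ be continuous, with $f(0)=0$ and slope $d_j/\delta$ on $((j-1)\delta,j\delta)$. Put $\Sigma_k=\eta_1+\dots+\eta_k=U_k-\mu k$. Then $f(t)=\Sigma_k/n+O(\sqrt\delta)$ whenever $|t-t_k|\le\delta$.

Since $S\le Kn^2/x$, any $\lceil n/\sqrt x\rceil$ consecutive indices below $n$ include one with $U_j\le Kn/\sqrt x$. As $U_j\ge0$ for all $j$, it follows that $-\min_{j\le k}\Sigma_j=\mu k+o(n)$, uniformly in $k\le n$. Put $l(t)=-\min_{[0,t]}f$ and $g=f+l$. Then $g=U_{k-1}/n+O(\sqrt\delta)$ on $[t_{k-1},t_k]$, and
\[
l(T)=\mu+O(\sqrt\delta),\qquad q:=\frac{xQ}{n^3}=\sum\frac{U_{k-1}}n\Delta t_k=\int_0^Tg+O(\sqrt\delta).
\]
Lemma \ref{refl} now yields
\begin{equation}\label{energy}
\sum_{j=1}^J\frac{d_j^2}{2\sigma^2\delta}\ge\frac{16\mu q}{3\sigma^2T^2}-O(\sqrt\delta)=\frac{\kappa^2q}{2T^2}-O(\sqrt\delta).
\end{equation}

For deterministic $(a_1,\dots,a_J,\beta)$, use \eqref{tilt} with $\alpha_k=a_j$ on $I_j$ and $\beta_k=\beta$. Replace $\bt_k$ by $\bs0$ if $t_k\ge J\delta$ or $\|\bt_k\|>\theta_0$; neither happens on $E$. By \eqref{e1} and \eqref{av1}, on $E$,
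\[
\frac1x\log\cE_n\ge\sum_{j=1}^J\Bigl(a_jd_j-\frac{\sigma^2\delta a_j^2}2\Bigr)+\beta Tr-\frac{\beta^2q}2-o(1).
\]
At the point $a_j=d_j/(\sigma^2\delta)$, $\beta=\kappa/T$, the right side is at least $\kappa r-O(\sqrt\delta)$, by \eqref{energy}. This random point lies in a compact set not depending on $n$, and $d_j,T,q$ are bounded. Hence the same lower bound holds at some point of a fixed finite net. Markov's inequality for the corresponding finitely many martingales gives
\[
\limsup_{n\to\infty}x^{-1}\log\PP(\ip\bw{\bZ_n}\ge r)\le\max\{-L,\,-\kappa r+O(\sqrt\delta)\}.
\]
Letting $\delta\downarrow0$ and then $L\to\infty$ proves \eqref{half}.

\medskip\noindent\textbf{The lower bound.}
At $\bs0$ it follows from the upper bound. Every other point of finite rate has the form $r\oV\bw$ with $\ip{\oV\bw}\bw=1$ and $r>0$, and its rate is $\kappa r$.

Fix $b,A>0$ and a smooth function $\phi\ge0$ on $[0,A]$ with $\phi(0)=0$ and $\phi\not\equiv0$. Fix also $\delta\in(0,1)$, and put
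\[
\beta=\frac{r(b+\int\phi^2)}{\int\phi^4},\qquad n_2=n-\Bigl\lfloor\frac{An}x\Bigr\rfloor,\qquad n_1=n_2-\Bigl\lfloor\frac nx\log(\delta x)\Bigr\rfloor .
\]
Note that $n_1\sim n$. We define a tilt \eqref{tilt} in three stages.

For $k\le n_1$ take $\alpha_k=-\mu/(\sigma^2b)$, and for $n_1<k\le n_2$ take $\alpha_k=\sigma^{-2}$. In both stages $\beta_k=0$. By Lemma \ref{const}, with constants not depending on $\delta$,
\[
\|U_k\|_2\le C\frac nx\,e^{(k-n_1)^+x/n}\quad(k\le n_2),\qquad \tE U_{n_2}\ge c\delta n .
\]
The Paley--Zygmund and Markov inequalities give $c_1,C_1$, not depending on $\delta$, such that
\[
B=\{c_1\delta\le U_{n_2}/n\le C_1\delta,\ \ t_{n_2}-t_{n_1}\le C_1\delta\}
\]
satisfies $\tP(B)\ge c_1$.

For the third stage put $\psi=((U_{n_2}/n)^{1/2}+\phi)^2$ and $\tau_k=(k-n_2)x/n$. Let $K_0$ be a constant exceeding $1+\max\psi$ on $B$. On $B$, take
\[
\alpha_k=\frac{\psi'(\tau_{k-1})}{\sigma^2\psi(\tau_{k-1})},\qquad\beta_k=\beta,\qquad k>n_2,
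\]
as long as $\max_{n_2\le j<k}U_j\le K_0n$. In all other cases take $\alpha_k=\beta_k=0$. For fixed $\delta$ these sequences satisfy the hypothesis of Lemma \ref{expand}. Also $\|\bt_k\|=O(xn^{-1/2})$, because $|V_k|\le CU_k$, so the tilt is admissible.

We first transfer our estimates to $\tP$. By \eqref{V2}, $\|V_k\|_2=O(\sqrt n)$ for $k\le n_2$. For $k>n_2$ we have
\[
\|\bt_k\|H_{k-1}\le Cx(1+n^{-1/2}|V_{k-1}|).
\]
Let $e_k=1+\max_{j\le k}\tE U_j/n$. Since $x=o(\sqrt n)$, \eqref{V2} gives $\|V_k\|_2\le C\sqrt{ne_{k-1}}$. Then \eqref{rec} gives $e_k\le(1+Cx/n)e_{k-1}$, so $e_n=O(1)$. Summing over the three stages, we obtain
\[
\tE T=O(1),\qquad \tE\log\cE_n\le C\,\tE\sum\|\bt_k\|^2H_{k-1}=O(x).
\]
The entropy inequality $\tP(F)\log(1/\PP(F))\le\tE\log\cE_n+\log2$ now shows $\limsup_n\tP(\cG_L^c)\le C/L$. Thus Lemmas \ref{aver} and \ref{expand} hold with remainders understood in $\tP$-probability, which we indicate by $o_p$. The same applies to Lemma \ref{aver} with $n_2$ in place of $n$.

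Put $\widetilde\bM_k=\bM_k-\nabla\Lambda_k(\bt_k)$. The $\tP$-martingales with increments $\ip{\bt_k}{\widetilde\bM_k}$, $\widetilde\bM_k$ and $V_{k-1}\widetilde\bM_k$ have predictable variations $O_p(x)$, $O_p(n^2/x)$ and $O_p(n^3/x)$. By Lenglart's inequality their maxima are $o_p(x)$, $o_p(n)$ and $o_p(n^{3/2})$. Hence \eqref{e3} gives, uniformly in $k\le n$,
\[
\frac{U_k}n=\frac{\mu k}n+\sigma^2\sum_{j=1}^k\alpha_j\Delta t_j+o_p(1).
\]
Taking $k=n_1$ shows $t_{n_1}=b+o_p(1)$. On $B$, up to and including the first exceedance of $K_0n$ in the third stage, we get
\[
\frac{U_k}n=\psi(0)+\frac xn\sum_{j=n_2+1}^k\frac{\psi'(\tau_{j-1})}{\psi(\tau_{j-1})}\,\frac{U_{j-1}}n+o_p(1).
\]
By Gronwall's inequality, $U_k/n=\psi(\tau_k)+o_p(1)$ uniformly. In particular, the probability of an exceedance on $B$ tends to zero. Using \eqref{av1} at times $n$ and $n_2$, we obtain on $B$
\[
T=b+\int\psi+O(\delta)+o_p(1),\qquad\sum_{k>n_2}\rho_k=\int\psi^2+o_p(1).
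\]
Now \eqref{e1}, \eqref{e2}, \eqref{e4} and $(\psi')^2/\psi=4(\phi')^2$ show that, on $B$,
\[
\bZ_n=r\oV\bw+O(\sqrt\delta)+o_p(1),\qquad x^{-1}\log\cE_n=\mathcal J+O(\sqrt\delta)+o_p(1),
\]
where
\[
\mathcal J=\frac{\mu^2}{2\sigma^2b}+\frac2{\sigma^2}\int(\phi')^2+\frac{r^2(b+\int\phi^2)^2}{2\int\phi^4}.
\]
We change back to $\PP$ and let $\delta\downarrow0$. This gives $\liminf_nx^{-1}\log\PP(\bZ_n\in\mathcal O)\ge-\mathcal J$ for every neighborhood $\mathcal O$ of $r\oV\bw$.

Finally, choose
\[
b=\frac{2\mu^2}{\sigma^2\kappa r},\qquad
\phi(\tau)=\sqrt{\frac{3\mu}2}\Bigl(\sech\frac{\mu(A-\tau)}{2b}-\sech\frac{\mu A}{2b}\Bigr).
\]
As $A\to\infty$, the integrals of $\phi^2$, $\phi^4$ and $(\phi')^2$ tend to $3b$, $3\mu b$ and $\mu^2/(4b)$. Hence $\mathcal J\to\mu^2/(\sigma^2b)+8r^2b/(3\mu)=\kappa r$. This proves Theorem \ref{mdp}.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
The infimum of $I$ over $\{\|\cdot\|>1\}$, and over its closure, is $\kappa_0$. This gives \eqref{intro2}. That relation also holds for sequences defined only along a subsequence $(n_j)$, since they can be completed by $x_n=n^{1/4}$.

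If \eqref{small} failed, we could choose $\epsilon_j\downarrow0$ and $n_j\uparrow\infty$ such that $x_{n_j}=\epsilon_j\sqrt{n_j}\to\infty$ violates \eqref{intro2}. Next, $\mathcal L$ is conditionally Gaussian given $\cY$, so $\|\mathcal L\|$ is unbounded and has no atoms. Given $z_j\to\infty$, Theorem \ref{KPthm} provides increasing $n_j\ge z_j^4$ for which $\PP(\sqrt{n_j}\|\widehat\mm_{n_j}-\mm\|>z_j)$ is within a factor $2$ of $\PP(\|\mathcal L\|>z_j)$. This proves \eqref{tail}. Strong consistency follows from \eqref{small} and the Borel--Cantelli lemma.
\end{proof}

\section{Proof of Theorem \ref{fixed}}\label{pfixed}

\noindent\textbf{The upper bounds.}
Each event with asserted speed $n^{1/2}$ keeps $\hmn$ at a positive distance from $\mm$. By \eqref{small}, its probability is at most $e^{-c\sqrt n}$. For the remaining events it suffices to show that, for every $\epsilon>0$,
\begin{equation}\label{noroot}
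\PP(\hmn\text{ has no eigenvalue within distance }\epsilon\text{ of }1)\le C\exp(-cn^{12/17}).
\end{equation}

Let $y=\delta n^{12/17}$, and work on the event of Lemma \ref{good}. The constants below do not depend on $\delta$. Since $\ip{\bv-\pi\bu}{\bv_r}=1$, we have $\|\bv-\pi\bu\|\ge c$. Lemma \ref{occ} therefore gives
\begin{equation}\label{QR}
Q\ge cn^3/y^2,\qquad R'=\ip{\bA_n(\bv-\pi\bu)}{\bv-\pi\bu}\ge cn^2/y .
\end{equation}
By \eqref{maxU}, the quantity $D=S+yh$ satisfies
\[
D\le\sqrt{nQ}+y^2+Cy(QD)^{1/4}+Cy\sqrt D .
\]
As $y^2\le Q$ by \eqref{QR}, it follows that $D\le C(\sqrt{nQ}+y^{4/3}Q^{1/3})$. Using \eqref{QR} again, we get $D/Q=o(1)$ and
\[
\frac{D^{5/2}}{Q^{3/2}R'}\le C\bigl(n^{5/4}Q^{-1/4}+y^{10/3}Q^{-2/3}\bigr)\frac y{n^2}
\le C\Bigl(\frac{y^{3/2}}{n^{3/2}}+\frac{y^{17/3}}{n^4}\Bigr).
\]
By Lemma \ref{det}, $\hat a=1+o(1)$ and $|\hat b\hat c|^2\le C\delta^{17/3}+o(1)$. Since $\widehat\chi_n(\hat a)=-\hat b\hat c$, some eigenvalue lies within $|\hat b\hat c|^{1/2}$ of $\hat a$. Choosing $\delta$ small proves \eqref{noroot}.

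\medskip\noindent\textbf{The lower bounds.}
We use one construction with two sets of scales:
\[
\begin{array}{c|cccccc}
 &y&\sh&\tau=\sh/y&\sR=n^2/y&\sD=y\sh&\sQ=\tau\sh^2\\ \hline
\text{I}&n^{1/2}&n&n^{1/2}&n^{3/2}&n^{3/2}&n^{5/2}\\
\text{II}&n^{12/17}&n^{13/17}&n^{1/17}&n^{22/17}&n^{25/17}&n^{27/17}
\end{array}
\]
In both cases $\tau\le y$, $\tau\sh\le\sR\le\sD$ and $n^3/y^2\le\sQ$.

\begin{Lem}\label{ramp}
In both cases there is $B\in\cF_{n-3}$ with $\PP(B)\ge e^{-Cy}$ on which $U_{n-3}\asymp\sh$, $|V_{n-3}|\le C\sqrt\sh$ and
\[
\sum_{k\le n-3}U_k^2\asymp\sQ,\qquad\sum_{k\le n-3}(U_k+V_k^2)\le C\sR,\qquad\sum_{k\le n-3}\eta_k^2\le C\sD .
\]
\end{Lem}

\begin{proof}
Put $\ell=n/y$ and $n_1=n-3-\lfloor\tau\rfloor$. Use the tilt $\bt_k=-\bu/\ell$ for $k\le n_1$. Lemma \ref{const} and \eqref{V2} give $\|U_k\|_2\le C\ell$, $\|V_k\|_2+\|\eta_k\|_2\le C\sqrt\ell$ and $\tE U_{n_1}\ge c\ell$. By the Paley--Zygmund and Markov inequalities, with $\tP$-probability at least $c$,
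\[
U_{n_1}\asymp\ell,\quad V_{n_1}^2\le C\ell,\quad\sum_{k\le n_1}U_k^2\le Cn\ell^2,\quad\sum_{k\le n_1}(U_k+V_k^2+\eta_k^2)\le Cn\ell .
\]
Since $\Lambda_k\ge0$, we have $\log\cE_{n_1}\le(\mu n_1-U_{n_1})/\ell\le\mu y$. So this event has $\PP$-probability at least $ce^{-\mu y}$.

Next apply Lemma \ref{steer}(ii) from time $n_1$, with
\[
\bx_j=g_j\bu_r\quad(1\le j\le\tau),\qquad g_j=\sh(\upsilon+j/\tau)^9,\qquad\upsilon=(U_{n_1}/\sh)^{1/9}.
\]
In both cases $\tau\upsilon\to\infty$. Hence, in the notation of that lemma, $\|\bz_j\|=o(g_{j-1})$ and $\|\bz_j\|^2/g_{j-1}\le C(1+\sh/\tau^2)$. The process follows this path with conditional probability at least $e^{-C(\tau+\sh/\tau)}\ge e^{-Cy}$. Along it, $U_{n_1+j}\sim g_j$, $V_{n_1+j}^2\le C\sh$ and $\eta_{n_1+j}^2\le C(\sh+\sh^2/\tau^2)$. The claims follow.
\end{proof}

By Lemma \ref{steer}(i), in each of the last three steps we may prescribe for $\bM_k$ any $\cF_{k-1}$-measurable value of size $O(\sqrt\sD)=o(\sh)$. It is attained up to $O(\sqrt\sh)$ with conditional probability at least $e^{-Cy}$. We denote such a prescription by $\approx$. The resulting event has probability at least $e^{-Cy}$. On it, $Q\asymp\sQ$, $S=O(\sR)$, and $U_k\sim U_{n-3}$ for $k\ge n-3$. Our choices will give $R'\asymp\sR$, so Lemma \ref{det} applies with $D=\sD$, and $\hat a\to1$. All asymptotic relations below are uniform on the event constructed.

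Let $1+d^*$ be the sum of the roots of $\chi$. Since $\widehat\chi_n(1)=(1-\hat a)(1-\hat d)-\hat b\hat c$, we have $\widehat\chi_n\to\chi$ as soon as
\begin{equation}\label{goal}
\hat d\to d^*,\qquad\hat b\hat c\to-\chi(1).
\end{equation}

\emph{The case $\chi(1)=0$.} Use scales I. Prescribe $\bM_{n-2}\approx\bs0$ and $\bM_{n-1}\approx K\sqrt\sR\,\bv_r$. Because $\sh=o(\sqrt\sQ)$, we have $|\pi|\le C\sqrt{\sR/\sQ}$, $W_{n-1}\sim K\sqrt\sR$ and $\sum_{k\le n-2}W_k^2\le C\sR$, with $C$ not depending on $K$. Thus $R'\asymp\sR$. If $K$ is large, \eqref{abcd} gives
\[
\hat d=d_0+W_nW_{n-1}/R',\qquad|d_0|\le1/2 .
\]
The quantities $\pi$, $d_0$, $W_{n-1}$ and $R'$ are $\cF_{n-1}$-measurable. We may therefore prescribe $\eta_n\approx0$ and $W_n\approx(d^*-d_0)R'/W_{n-1}$. Then $\hat d\to d^*$, and $\hat b\hat c\to0$ by \eqref{bc}.

\emph{Non-real eigenvalues.} Take $d^*=1$ in the last construction, but aim at $\eta_n=-K'\sqrt\sD$. We need greater precision in $W_n$. Consider the one-step tilt in the proof of Lemma \ref{steer}(i). Under it, by the Berry--Esseen theorem, $W_n$ is within $n^{1/4}$ of its target with probability at least $cn^{-1/4}$. By Chebyshev's inequality, $\bM_n$ misses its target by more than $n^{2/3}$ with probability $O(n^{-1/3})$. When both are this close, the density of the tilt is at most $e^{C\sqrt n}$. So this happens with conditional $\PP$-probability at least $e^{-C\sqrt n}$.

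On this event $W_n\asymp n^{3/4}$. For large $K'$, \eqref{abcd} and \eqref{ac} give
\[
\hat b\le-c,\qquad\hat c\ge cn^{-3/4},\qquad\hat a-\hat d=O(n^{-1/2}).
\]
The discriminant $(\hat a-\hat d)^2+4\hat b\hat c$ is therefore negative.

\emph{The case $\chi(1)\ne0$.} Use scales II. They satisfy
\begin{equation}\label{balance}
\sD\sh=\sQ\sqrt\sR,\qquad\sqrt\sh=o(\sR/\sqrt\sD),\qquad\sR/\sqrt\sD=o(\sqrt\sR).
\end{equation}
Prescribe $\bM_{n-2}\approx\sqrt\sR\,\bv_r$. Put $\pi^-=P_{n-1}/Q_{n-1}$, which is $\cF_{n-2}$-measurable, and $W_k^-=V_k-\pi^-U_k$. Since $|\pi^-|\sh=o(\sqrt\sR)$, we have $W_{n-2}^-\sim\sqrt\sR$. Define the $\cF_{n-2}$-measurable quantities
\begin{gather*}
R^-=\sum_{k\le n-2}(W_k^-)^2\asymp\sR,\qquad d^-=\frac1{R^-}\sum_{k=1}^{n-2}W_k^-W_{k-1}^-\in[-1,1],\\
\gamma=\frac{\sqrt\sD\,U_{n-2}}{R^-Q_{n-1}}\Bigl(K\sqrt\sD\,W_{n-2}^-+\sum_{k=1}^{n-2}\eta_kW_{k-1}^-\Bigr).
\end{gather*}
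The last sum is $O(\sqrt{\sD\sR})$. By \eqref{balance}, $\gamma\asymp1$ if $K$ is a large constant. Put $\omega=-\chi(1)/\gamma$, so that $|\omega|\asymp1$. In the last two steps prescribe
\[
\eta_{n-1}\approx K\sqrt\sD,\quad W_{n-1}^-\approx\frac{(d^*-d^-)R^-}{\omega\sqrt\sD};\qquad
\eta_n\approx0,\quad W_n\approx\omega\sqrt\sD .
\]
These correspond to values of $\bM_{n-1}$ and $\bM_n$ of size $O(\sqrt\sD)$.

We have $\pi-\pi^-=U_{n-1}W_{n-1}^-/Q$. Consequently
\[
W_{n-1}=\Bigl(1-\frac{U_{n-1}^2}Q\Bigr)W_{n-1}^-,\qquad\sum_{k\le n-1}(W_k-W_k^-)^2\le(W_{n-1}^-)^2=o(\sR).
\]
Hence $R'\sim R^-$, and also $Q\sim Q_{n-1}$. From \eqref{abcd} and \eqref{balance},
\[
\hat d=d^-+W_nW_{n-1}/R'+o(1)=d^*+o(1),
\]
and $\hat bR'$ is asymptotic to the bracket in the definition of $\gamma$. In \eqref{ac} the remainder is $O(\sqrt{\sR\sD})=o(\sqrt\sD\,\sh)$, so $\hat c\sim\omega\sqrt\sD\,U_{n-2}/Q_{n-1}$. Thus $\hat b\hat c\sim\gamma\omega=-\chi(1)$, which proves \eqref{goal}.

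This completes the proof of (iii) and of the claim on non-real eigenvalues. The other lower bounds in (i) follow by taking $\chi(z)=(z-1)(z-d^*)$ with $d^*$ large. For (ii), take $\chi(z)=z(z-(1-\epsilon)/2)$.\qed

\section{Proof of Proposition \ref{weighted}}\label{pw}

Apply Lemma \ref{occ} with $y=c_0n$. Outside an event of probability $Ce^{-c_0n}$, we have $\max_{k\le n}\|\bX_k\|\le Cn^2$ and $\ip{\bG_n\bz}\bz\ge cn$ for all unit vectors $\bz$. Fix such a $\bz$, a coordinate vector $\bs e_i$ and $t\in(0,\theta_0]$. Markov's inequality for the tilt $\bt_k=t\ip\bz{\bX_{k-1}}(1+\|\bX_{k-1}\|)^{-1}\bs e_i$ gives
\[
\bs e_i^\top(\widetilde\mm_n-\mm)\bG_n\bz\le Ct\ip{\bG_n\bz}\bz+tn
\]
outside an event of probability $e^{-t^2n}$. Both sides are Lipschitz in $\bz$ with constant $O(n^3)$. A union bound over a net of mesh $n^{-4}$ extends the inequality to all unit vectors, with $2tn$ in place of $tn$. Taking $\bz$ in the direction of the $i$-th row of $\widetilde\mm_n-\mm$ shows that this row has norm at most $Ct$. It remains to choose $t$ small.\qed

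\appendix
\bigskip\noindent{\Large\bfseries Appendices}

\section{Exponential estimates}\label{appA}

We assume (A). The constants in this appendix depend only on the model. Let $(a_k)$ be real and predictable, and let $a,w,y>0$ be deterministic. Then
\begin{equation}\label{bern}
\PP\Bigl(\max_{k\le n}\Bigl\|\sum_{j=1}^ka_j\bM_j\Bigr\|>C(\sqrt{wy}+ay),\ \max_{k\le n}|a_k|\le a,\ \sum a_k^2H_{k-1}\le w\Bigr)\le4e^{-y}.
\end{equation}
Indeed, apply Doob's inequality to $\cE_k$ with $\bt_k=\pm ta_k\mathbf 1_{\{|a_k|\le a\}}\bs e_i$ and $t=\min(\sqrt{y/w},\theta_0/a)$.

\begin{Lem}\label{occ}
There is $c_0>0$ such that, for $1\le y\le c_0n$, outside an event of probability at most $Ce^{-y}$,
\[
\max_{k\le n}U_k\le Cny,\qquad S\ge cn^2/y,\qquad Q\ge cn^3/y^2 .
\]
Under \textup{(B)} we may add that the least eigenvalues of $\bA_n$ and $\bG_n$ are at least $cn^2/y$ and $cn$, respectively.
\end{Lem}

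\begin{proof}
Stop the process when $U_k$ first exceeds $Kny$. By \eqref{bern}, outside probability $4e^{-y}$, up to that time $U_k\le\mu n+C(\sqrt K\,ny+y)$. This is less than $Kny$ for large $K$, which proves the first bound.

We have $\EE U_k=\mu k$ and $\EE U_k^2\le Ck^2$. By the Paley--Zygmund inequality, $\PP(U_k\ge\mu\ell/4)\ge c$ whenever $\ell/2\le k\le\ell$. Take $\lfloor(n-2)/\ell\rfloor$ consecutive blocks of $\ell$ generations. Within each block, the immigrants of that block and their descendants form a copy of $(\bX_1,\dots,\bX_\ell)$ dominated by the whole population. These copies are independent. By Hoeffding's inequality, outside probability $e^{-cn/\ell}$,
\begin{equation}\label{many}
U_k\ge\mu\ell/4\quad\text{for at least }cn\text{ indices }k\le n-2 .
\end{equation}
Take $\ell=\lfloor c'n/y\rfloor$ with $c'$ small. This gives the bounds for $S$ and $Q$. By decreasing $c_0$ we can make $\ell$ exceed any given constant.

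Assume (B), and fix a unit vector $\bz$. If $U_{k-1}\ge\mu\ell/4$, the Berry--Esseen and Chebyshev inequalities show that
\begin{equation}\label{succ}
|\ip\bz{\bX_k}|\ge c\sqrt{U_{k-1}},\qquad U_k\le2U_{k-1}
\end{equation}
with conditional probability at least $1/2$. By Azuma's inequality, outside probability $e^{-c''n}$, \eqref{many} implies \eqref{succ} for at least $cn$ such indices $k\le n-1$. Here $c''$ does not depend on $c_0$, and we take $c_0\le c''/2$. A net of mesh $n^{-3}$ and the bound $\|\bX_k\|\le Cn^2$ extend this to all $\bz$, with a smaller $c$. Each such index contributes at least $c\ell$ to $\ip{\bA_n\bz}\bz$ and at least $c$ to $\ip{\bG_n\bz}\bz$.
\end{proof}

\begin{Lem}\label{good}
Let $1\le y\le n^{3/4}$, $h=y+\max_{k\le n}U_k$ and $D=S+yh$. There is an event of probability at least $1-Ce^{-y}$ on which the conclusions of Lemma \ref{occ} hold and, for $p\in\{0,1\}$,
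\begin{gather}
\Bigl\|\sum U_{k-1}^p(\bM_k\bM_k^\top-\bs\Gamma_k)\Bigr\|\le Ch^p\sqrt{yhD},\label{g1}\\
\sum(1+\|\bM_k\|^2+V_k^2)\le CD,\label{g2}\\
\max_{k\le n}\Bigl\|\sum_{j=1}^kU_{j-1}\bM_j\Bigr\|\le C\sqrt{yhQ},\qquad
\Bigl\|\sum U_{k-1}^pV_{k-1}\bM_k\Bigr\|\le Ch^p\sqrt{yhD},\label{g3}\\
V_n^2\le Cyh,\qquad h\le C\sqrt{yS}.\label{g4}
\end{gather}
\end{Lem}

\begin{proof}
On the event of Lemma \ref{occ}, the numbers $h/n$, $S/n^2$ and $Q/n^3$ lie in $[cy^{-2},Cy^2]$. So $(h,S,Q)$ lies in one of at most $C\log^3(2y)$ dyadic boxes. It suffices to prove the bounds on each box outside probability $Ce^{-2y}$. Fix a box with upper corner $(\bar h,\bar S,\bar Q)$. On it, $H_k\le\bar h$, and $\|\bM_k\|\le C_0\bar h$ by the definition of $\bM_k$. Also $n\le CS$.

For a unit vector $\bw$ put $Y_k=\ip\bw{\bM_k}^2$ and $Y_k'=Y_k\mathbf 1_{\{\|\bM_k\|\le C_0\bar h\}}$. The bound on $\Lambda_k$ gives
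\[
\PP(\|\bM_k\|>r\mid\cF_{k-1})\le4\exp(-c\min(r^2/H_{k-1},r)).
\]
If $H_{k-1}\le\bar h$, then $Y_k'/\bar h\le C\min(\|\bM_k\|^2/H_{k-1},\|\bM_k\|)$. Hence, for $0\le t\le c/\bar h$, the conditional means of $e^{2tY_k'}$ and $Y_k^4/H_{k-1}^4$ are bounded. Taylor's formula and the Cauchy--Schwarz inequality yield
\begin{align*}
\log\EE(e^{tY_k'}\mid\cF_{k-1})&\le t\ip{\bs\Gamma_k\bw}\bw+Ct^2H_{k-1}^2,\\
\log\EE(e^{-tY_k}\mid\cF_{k-1})&\le-t\ip{\bs\Gamma_k\bw}\bw+Ct^2H_{k-1}^2 .
\end{align*}
Use these with $t(U_{k-1}/\bar h)^p\mathbf 1_{\{H_{k-1}\le\bar h\}}$ in place of $t$ to form two supermartingales. On the box, $Y_k'=Y_k$ and $\sum H_{k-1}^2\le C\bar h\bar S$. Markov's inequality with $t=\min((y/(\bar h\bar S))^{1/2},c/\bar h)$, followed by polarization in $\bw$, proves \eqref{g1}. Then \eqref{g2} follows from $\|\bs\Gamma_k\|\le CH_{k-1}$ and \eqref{rec}.

Since $y\le\bar h$, \eqref{bern} bounds the partial sums of $a_k\bM_k$ on the box by $C(y\bar hw)^{1/2}$ whenever $\sum a_k^2\le w$ with $w$ deterministic. Apply this to $a_k=U_{k-1}$, to $a_k=U_{k-1}^pV_{k-1}$ using \eqref{g2}, and to $a_k=\lambda^{n-k}$. We get \eqref{g3} and the bound for $V_n$. Finally, \eqref{bern} with $a_k=1$ gives $h\le C(n+\sqrt{yS})$, and $n\le C\sqrt{yS}$ by Lemma \ref{occ}.
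\end{proof}

\section{Changes of measure}\label{appB}

\begin{Lem}\label{const}
Suppose \textup{(A)}. Let $t\ne0$ be small and $\ell=1/|t|$. Suppose that $\bt_k=t\bu$ for $k_0<k\le k_0+j$, and that $\|U_{k_0}\|_2\le C_0\ell$. There is $\varrho_t=1+\sigma^2t+O(t^2)$ such that
\[
\|U_{k_0+j}\|_2\le C\ell\max(1,\varrho_t^j),\qquad
\tE U_{k_0+j}\ge c\ell\max(1,\varrho_t^j)\ \text{ if }j\ge\ell .
\]
\end{Lem}

\begin{proof}
In these steps, under $\tP$, the process is a Galton--Watson process with exponentially tilted offspring and immigration laws. The $i$-th column of its mean matrix is that of $\mm$ plus $t\bs V_{\!i}\bu+O(t^2)$. By perturbation of a simple eigenvalue, its Perron root $\varrho_t$ has the stated expansion, and it has a left Perron vector $\bu_t\to\bu$.

The variable $U_k^t=\ip{\bu_t}{\bX_k}$ is comparable with $U_k$. It has conditional mean $\varrho_tU_{k-1}^t+\mu_t$, where $\mu_t\to\mu$, and conditional variance $O(H_{k-1})$. Hence
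\[
\tE U_{k_0+j}^t=\varrho_t^j\,\tE U_{k_0}^t+\mu_t\sum_{i<j}\varrho_t^i,\qquad
\widetilde{\operatorname{Var}}\,U_k^t\le\varrho_t^2\,\widetilde{\operatorname{Var}}\,U_{k-1}^t+C\,\tE H_{k-1}.
\]
Summing the geometric series proves both bounds.
\end{proof}

\begin{Lem}\label{steer}
Suppose \textup{(A)} and \textup{(B)}.
\begin{itemize}
\item[\textup{(i)}] Let $\bz$ be $\cF_{k-1}$-measurable. If $U_{k-1}$ is large enough and $\|\bz\|/U_{k-1}$ is small enough, then
\[
\PP\bigl(\|\bM_k-\bz\|\le C\sqrt{U_{k-1}}\,\big|\,\cF_{k-1}\bigr)\ge\exp\bigl(-C(1+\|\bz\|^2/U_{k-1})\bigr).
\]
\item[\textup{(ii)}] Let $\bx_0=\bX_k$, and let $\bx_1,\dots,\bx_J\in\RR^2$ be $\cF_k$-measurable. Put $g_j=\ip\bu{\bx_j}$ and $\bz_j=\bx_j-\mm\bx_{j-1}$. Suppose that all $g_j$ are large enough and all $\|\bz_j\|/g_{j-1}$ are small enough. Then $\|\bX_{k+j}-\bx_j\|\le C\sqrt{g_j}$ for all $j\le J$, with conditional probability at least
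\[
\exp\Bigl(-C\sum_{j=1}^J(1+\|\bz_j\|^2/g_{j-1})\Bigr).
\]
\end{itemize}
\end{Lem}

\begin{proof}
(i) By (B), $\Lambda_k(\bt)\ge cU_{k-1}\|\bt\|^2$ on a fixed ball. So $\Lambda_k(\bt)-\ip\bt\bz$ has an interior minimum, at which $\nabla\Lambda_k(\bt)=\bz$ and $\|\bt\|\le C\|\bz\|/U_{k-1}$. Under this one-step tilt, the event has probability at least $1/2$ by Chebyshev's inequality. On the event, the logarithm of the density is at most $\ip\bt{\bM_k}\le C(1+\|\bz\|^2/U_{k-1})$.

(ii) Apply (i) successively with $\bz=\bx_j-\mm\bX_{k+j-1}-\me$. By induction, $\bz=\bz_j+O(\sqrt{g_{j-1}})$, and $U_{k+j-1}$ and $g_j$ are within a factor $2$ of $g_{j-1}$. Since $\bX_{k+j}-\bx_j=\bM_{k+j}-\bz$, the errors do not accumulate.
\end{proof}

\section{An inequality for reflected paths}\label{appC}

The second estimate in the following proof is a time-changed form of the sharp one-dimensional Gagliardo--Nirenberg inequality of Sz.-Nagy \cite{N}.

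\begin{Lem}\label{refl}
Let $f$ be continuous and piecewise linear on $[0,T]$, with $f(0)=0$. Put $l(t)=-\min_{[0,t]}f$ and $g=f+l$. Then
\[
l(T)\int_0^Tg\le\frac3{32}\,T^2\int_0^T(f')^2 .
\]
\end{Lem}

\begin{proof}
Let $a(t)$ be the length of $\{g>0\}\cap[t,T]$, and put $a=a(0)$. Let $E_0$ and $E_1$ be the integrals of $(f')^2$ over $\{g=0\}$ and $\{g>0\}$. Almost everywhere, $l'=-f'\mathbf 1_{\{g=0\}}$ and $g'=f'\mathbf 1_{\{g>0\}}$. Integration by parts and the Cauchy--Schwarz inequality give
\[
l(T)^2\le(T-a)E_0,\qquad\Bigl(\int_0^Tg\Bigr)^2=\Bigl(\int_{\{g>0\}}a(t)f'(t)\,\mathrm dt\Bigr)^2\le\frac{a^3}3E_1 .
\]
Now use $a^3(T-a)\le27T^4/256$ and $E_0E_1\le(E_0+E_1)^2/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BIP} M. Barczy, M. Isp\'any and G. Pap, Asymptotic behavior of conditional least squares estimators for unstable integer-valued autoregressive models of order 2. \emph{Scand. J. Statist.} 41 (2014), 866--892.
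\bibitem{BC} R. F. Bass and X. Chen, Self-intersection local time: critical exponent, large deviations, and laws of the iterated logarithm. \emph{Ann. Probab.} 32 (2004), 3221--3247.
\bibitem{B} B. Bercu, On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases. \emph{Bernoulli} 7 (2001), 299--316.
\bibitem{BGR} B. Bercu, F. Gamboa and A. Rouault, Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71 (1997), 75--90.
\bibitem{IKP} M. Isp\'any, K. K\"ormendi and G. Pap, Asymptotic behavior of CLS estimators for 2-type doubly symmetric critical Galton--Watson processes with immigration. \emph{Bernoulli} 20 (2014), 2247--2277.
\bibitem{KP} K. K\"ormendi and G. Pap, Statistical inference of 2-type critical Galton--Watson processes with immigration. arXiv:1502.04900.
\bibitem{LZ} D. Li and M. Zhang, Asymptotic behaviors for critical branching processes with immigration. arXiv:1712.08892.
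\bibitem{Li} L. Li, Moderate deviations for continuous-time branching processes with immigration. arXiv:2612.13039.
\bibitem{LS} M. Lifshits and Z. Shi, The first exit time of Brownian motion from a parabolic domain. \emph{Bernoulli} 8 (2002), 745--765.
\bibitem{Lu} Y. Lu, Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.
\bibitem{P} F. Pro\"ia, Moderate deviations in a class of stable but nearly unstable processes. arXiv:1905.02618.
\bibitem{N} B. Sz.-Nagy, \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung. \emph{Acta Sci. Math. (Szeged)} 10 (1941), 64--74.
\bibitem{WW} C. Z. Wei and J. Winnicki, Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18 (1990), 1757--1773.
\bibitem{W} J. Worms, Moderate deviations for stable Markov chains and regression models. \emph{Electron. J. Probab.} 4 (1999), paper 8.
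\end{thebibliography}

\end{document}
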